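\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=cyan]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Db}{\bar{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Sharp Thresholds for Linear Separability after Graph Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

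\begin{document}
\maketitle

\begin{abstract}
Averaging node attributes over a graph can make two classes linearly separable. For the contextual stochastic block model, sufficient conditions for this are known, while the known converse needs many independent graphs. We determine the threshold on a single graph, with its exact constant, for any fixed number $k$ of convolutions. For $n$ nodes in dimension $d=o(n)$, separability sets in when an explicit signal-to-noise ratio crosses $2\log(n/d)$. This ratio involves the $k$-th Catalan number, and it is positive even when the class means coincide. In particular, the known converse does not extend to a single graph. We also find the exponent of the smallest training error below the threshold and, under a further condition, the decay rate of the cross-entropy loss above it.
\end{abstract}

\section{Introduction}
A graph convolution replaces the attributes of each node by their average over its neighborhood~\cite{KW17}. A basic way to measure its benefit is to ask when a hyperplane can split the convolved attributes according to the labels. Baranwal, Fountoulakis and Jagannath~\cite{BFJ21} posed this question for the contextual stochastic block model (CSBM)~\cite{DSMM18}, in which Gaussian mixture attributes are attached to the nodes of a stochastic block model.

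Sufficient conditions for separability are usually proved by testing one hyperplane, whose normal is the difference of the means. To locate the threshold one has to consider all hyperplanes, including those that adapt to the noise, for points that the convolution has made dependent. We carry this out here. We find that adapting to the noise changes both the signal strength and the logarithmic factor in the threshold.

\subsection{Previous work}
Let $n$ be the number of nodes and let $p,q$ be the intra- and inter-class edge probabilities. Put $\Db=n(p+q)/2$ and $\Gamma=(p-q)/(p+q)$. The attributes have means $\mu,\nu\in\R^d$ and covariance $I/d$.

Theorem~1 of~\cite{BFJ21} assumes $\omega(d\log d)\le n\le\mathrm{poly}(d)$, $p,q=\omega(\log^2n/n)$ and $\Gamma=\Omega(1)$. It shows that the raw data is not separable if $\norm{\mu-\nu}=O(1/\sqrt d)$, and that one convolution makes it separable if $\norm{\mu-\nu}=\omega(\log n/\sqrt{d\Db})$. Its third part rules out separability for $\norm{\mu-\nu}=O(1/\sqrt{d\Db})$, but for a dataset of $N$ independent graphs with $N\log n=\omega(d\log d)$. That paper also predicts that the threshold for the raw data is a constant times $\sqrt{\log d/d}$. Sufficient conditions for multi-layer networks followed in~\cite{BFJ23}.

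The strongest separability results that we know are those of Wang, Baranwal and Fountoulakis~\cite{WBF24} and of Chen, Li, Qin and Hou~\cite{CLQH26}. Both allow $k=O(\log n)$ convolutions, with the top eigenvector removed. For the unnormalized adjacency matrix, with $np\ge\log^3n$ and $\Gamma\ge Ck\sqrt{\log n/(np)}$, the first proves separability when
\[
\sqrt d\,\norm{\mu-\nu}\ge C\max\Big\{\sqrt{\tfrac{\log n}{n}},\ \Big(\frac{C}{\Gamma\sqrt{np}}\Big)^k\sqrt{\log n}\Big\}.
\]
The second treats symmetric degree normalization for $np\ge C\log^Bn$, $B>4$, with an extra factor $(\log n)^{k/2}$ in the second term. Both are sufficient conditions with unspecified constants.

Sharp results exist for other questions on the CSBM. Thresholds for the exact recovery of unknown labels appear in~\cite{AFW22,WW24}, and~\cite{WW24} also analyzes ridge regression on convolved attributes. Errors of graph convolutional networks with $n$ proportional to $d$ are computed by methods of statistical physics in~\cite{DZ24,DZ25}. The effect of depth at bounded degree is studied in~\cite{B26}. For independent samples, separability transitions are classical~\cite{Cover65,CS20}, and our case $k=0$ belongs to that line of work. The case $k\ge1$ is our main concern.

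\subsection{Our contributions}
\begin{itemize}
\item For each fixed $k$, we prove matching necessary and sufficient conditions for separability on one graph. Our assumptions contain those of~\cite{BFJ21}. They also allow any diverging $d=o(n)$, degrees just above $\log n$, $p<q$, and $\Gamma\to0$.
\item We show that convolved data can be separable even when $\mu=\nu$, and we determine when. Thus the many graphs in the converse of~\cite{BFJ21} cannot be replaced by one.
\item We find the exponent of the smallest training error below the threshold. In a range that contains that of~\cite{BFJ21}, we also find the exponential decay rate of the training loss.
\end{itemize}
The model and the results are given in \Cref{model,results}. \Cref{graph} collects estimates for the graph, and \Cref{thresholds,loss} prove the two theorems.

\subsection{The model}\label{model}
Let $y_1,\dots,y_n$ be independent uniform signs. Given $y$, the symmetric adjacency matrix $A=(a_{ij})$ has zero diagonal and independent entries $a_{ij}\sim\mathrm{Ber}(p_{ij})$ for $i<j$, where $p_{ij}=p$ if $y_i=y_j$ and $p_{ij}=q$ otherwise. Independently of $A$, the matrix $X\in\R^{n\times d}$ has independent rows, with law $N(\mu,I/d)$ if $y_i=-1$ and $N(\nu,I/d)$ if $y_i=1$. The means are arbitrary. Let $\At=A+I$, and let $D$ be the diagonal matrix of its row sums. The data after $k$ convolutions is
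\[
X^{(k)}=(D^{-1}\At)^kX .
\]
Removing the top eigenvector of $D^{-1}\At$ would only translate all rows by a common vector, so it would not affect any of our results.

The set $S$ of labeled nodes is independent of $(A,X)$ given $y$. It contains at least $\beta n$ nodes of each class, for a fixed $\beta\in(0,1/2)$, and $S=[n]$ is allowed. A pair $(w,b)$ misclassifies node $i$ if $y_i(\inner{X^{(k)}_i,w}+b)\le0$. Let $\Err_k$ be the smallest fraction of $S$ misclassified by any pair. The labeled data is \emph{linearly separable} if $\Err_k=0$. The optimal cross-entropy loss is
\[
\OPT_k(R)=\min_{\norm w\le R,\ b\in\R}\ \frac1{|S|}\sum_{i\in S}\log\Big(1+e^{-y_i(\inner{X^{(k)}_i,w}+b)}\Big).
\]

\subsection{Results}\label{results}
The parameters $d,p,q,\mu,\nu$ may depend on $n$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. Define
\[
V=\frac n2\big(p(1-p)+q(1-q)\big),\qquad
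\lambda=\frac{n(p-q)}{2\sqrt V},\qquad
s^2=\frac d4\norm{\mu-\nu}^2+\frac dn .
\]
Here $V$ is asymptotically the variance of a degree given the labels, $\lambda$ measures the signal in the graph, and $s$ measures the signal in the attributes.

\begin{assumption}\label{a1}
$d\to\infty$ and $n/d\to\infty$.
\end{assumption}
\begin{assumption}\label{a2}
$V=\omega(\log n)$ and $\lambda^2=\Omega(\log n)$.
\end{assumption}
Under the hypotheses of~\cite{BFJ21}, both $V$ and $\lambda^2$ are $\omega(\log^2n)$. Let $\Cat_k=\frac1{k+1}\binom{2k}{k}$, and define the signal-to-noise ratios
\[
\rho_0=s^2,\qquad \rho_k=\frac{\lambda^{2k}s^2}{\Cat_k+\lambda^{2k-2}s^2}\quad(k\ge1).
\]

\begin{theorem}\label{thm:thresholds}
Fix $k\ge0$ and $\eps\in(0,1)$, and suppose that \Cref{a1,a2} hold.
\begin{enumerate}
\item If $\rho_k\le(2-\eps)\log(n/d)$, then w.h.p.\ $(X^{(k)}_i)_{i\in S}$ is not linearly separable. Moreover, for each $\eta>0$ there is $c>0$ such that w.h.p.
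\[
\inf_{R>0}\frac{\OPT_k(R)}{\log2}\ \ge\ \Err_k\ \ge\ c\,e^{-(1+\eta)\rho_k/2}.
\]
If also $\rho_k\to\infty$, then w.h.p.\ $\Err_k=e^{-(1+o(1))\rho_k/2}$.
\item If $\rho_k\ge(2+\eps)\log(n/d)$, then w.h.p.\ $(X^{(k)}_i)_{i\in[n]}$ is linearly separable.
\item If $k=1$ and $d\le n^{1-\eps}$, then the two assertions about separability hold without any condition on $\lambda$.
\end{enumerate}
\end{theorem}

Suppose that $\lambda^2=\omega(\log n)$, as is the case in~\cite{BFJ21}. Up to a factor $1+o(1)$, the threshold is then
\begin{equation}\label{eq:threshold}
\norm{\mu-\nu}^2+\frac4n=\frac{8\,\Cat_k\log(n/d)}{d\,\lambda^{2k}} .
\end{equation}
For $k=0$ the graph plays no role, and the critical distance is $\sqrt{8\log(n/d)/d}$. If $n=d^a$ with $a>1$, this is the predicted $\sqrt{\log d/d}$ with constant $\sqrt{8(a-1)}$. For $k=1$ and $p,q=o(1)$, the right side of~\eqref{eq:threshold} is asymptotic to $8\log(n/d)/(d\Db\Gamma^2)$. The sufficient condition of~\cite{BFJ21} is $\norm{\mu-\nu}^2=\omega(\log^2n/(d\Db))$.

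The term $4/n$ can decide the outcome. Take $p=1/2$, $q=1/10$, $n=d^2$ and $\mu=\nu$. Then $\rho_1=(4/17+o(1))d$, so one convolution separates attributes that carry no information about the labels. The reason is that the two \emph{empirical} class means are about $2/\sqrt n$ apart, and convolution amplifies this difference as it would a true one. This agrees with the view of message passing as power iteration~\cite{LC20}. It does not contradict the third part of~\cite[Theorem 1]{BFJ21}, since the empirical difference changes from one graph to the next.

Our second result describes the loss above the threshold. Write $x_+=\max(x,0)$.

\begin{theorem}\label{thm:loss}
Fix $k\ge0$ and suppose that \Cref{a1,a2} hold. Suppose also that $\lambda^2=\omega(\log n)$ or $s\le n^{o(1)}$. Then w.h.p.
\[
\frac1{2n}e^{-R\gamma_k}\le\OPT_k(R)\le e^{-R\gamma_k}\qquad\text{for all }R>0,
\]
where $\gamma_k$ is the maximum margin of the labeled data and satisfies
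\[
\gamma_k=|\Gamma|^k\sqrt{\frac{\norm{\mu-\nu}^2}4+\frac1n}\ \Bigg[\bigg(1-\sqrt{\frac{2\log(n/d)}{\rho_k}}\bigg)_++o(1)\Bigg].
\]
\end{theorem}

For $k=1$, the rate $\Gamma\norm{\mu-\nu}/2$ in the upper bound of~\cite{BFJ21} is therefore exact far above the threshold when $\norm{\mu-\nu}=\omega(1/\sqrt n)$. \Cref{thm:loss} supplies the corrections for closer means and near the threshold.

\subsection{Proof sketch for Theorems 1 and 2}
Let $H$ be the centered adjacency matrix divided by $\sqrt V$. After scaling, the scores of a unit vector $w$ are approximately
\[
b\one+a\,(y+Hy/\lambda)+H^kGw,\qquad |a|\le|\lambda|^ks,
\]
where $G$ is an independent Gaussian matrix. The rows of $H^k$ have squared norm close to $\Cat_k$. Thus a typical direction with the largest signal makes about $ne^{-\rho_k/2}$ mistakes. We show that the other $d-1$ directions can repair about $d$ mistakes and no more. The threshold is where these two numbers agree.

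That no more can be repaired follows from Gaussian concentration and a net. The repair itself has two steps. Nodes displaced by the graph are moved back by inverting the convolution on sparse vectors, for which we adapt arguments from the invertibility theory of sparse matrices~\cite{BR17,Wei17,GT22}. The Gaussian noise is then projected onto a polyhedron of harmless noise vectors. This projection is short by \v{S}id\'ak's inequality and concentration, a combination familiar from discrepancy theory~\cite{Roth17}. Gordon's inequality shows that a change of $w$ realizes both corrections.

\section{Concentration for the graph}\label{graph}
We condition throughout on $y$ and $S$. We assume that $\bar y=\frac1n\sum_iy_i$ satisfies $|\bar y|\le n^{-1/3}$, which holds w.h.p. Let $S_\pm=\{i\in S:y_i=\pm1\}$. Constants $C,c>0$ do not depend on $n$ and may change between lines. Error terms are uniform over nodes. The symbol $\norm\cdot$ denotes the Euclidean or operator norm, and $M_i$ is the $i$-th row of a matrix $M$. We abbreviate
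\[
\ell=\log(n/d),\qquad \rho=\rho_k,\qquad a_*=|\lambda|^ks,\qquad \tau=a_*^2/\Cat_k .
\]
Then $1/\rho=1/\tau+1/\lambda^2$ for $k\ge1$, and $\rho=\tau$ for $k=0$.

Besides Bernstein's inequality, this section uses three standard results.
\begin{enumerate}
\item[(F1)] Let $W$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $1$, whose variances sum to at most $\sigma^2$ in each row. Then $\Prob(\norm W>C\sigma+t)\le ne^{-t^2/C}$ \cite[Corollary 3.12 and Remark 3.13]{BvH16}.
\item[(F2)] A convex $1$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $t$ with probability at most $4e^{-t^2/4}$ \cite{Tal95}.
\item[(F3)] Let $Y$ be a sum of independent centered variables bounded by $\delta$, with total variance $1+o(1)$. If $x\to\infty$ and $x\delta\to0$, then $\Prob(Y>x)\ge e^{-(1+o(1))x^2/2}$ \cite[Lemma 8.1]{LT91}.
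\end{enumerate}

Put $u_0=\one/\sqrt n$, $u=y/\sqrt n$ and $\Lambda=\Db D^{-1}$. Define $H$ by
\begin{equation}\label{eq:A}
\At=\Db\,u_0u_0^\top+\sqrt V\,(\lambda uu^\top+H).
\end{equation}
Thus $H_{ii}=(1-p)/\sqrt V$, and $H_{ij}=(a_{ij}-p_{ij})/\sqrt V$ for $i\ne j$. The variances of the entries are at most $2/n$, and they sum to $1+o(1)$ in each row. If $x$ is independent of the row $H_i$, Bernstein's inequality gives, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:bern}
|(Hx)_i|\le C\sqrt{\frac{\log n}n}\,\norm x+C\frac{\log n}{\sqrt V}\norm x_\infty .
\end{equation}
Note that $\log n/\sqrt V=o(\sqrt{\log n})$. Let $H^{(i)}$ be $H$ with its $i$-th row and column set to zero.

\begin{lemma}\label{lem:basic}
If $V=\omega(\log n)$, then w.h.p.
\[
\norm H\le C,\qquad \norm{H\one}_\infty+\norm{Hy}_\infty\le C\sqrt{\log n},\qquad \norm{\Lambda-I}=o(1),
\]
and $(H^{2k})_{ii}=\Cat_k+o(1)$ for all $i$.
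\end{lemma}
\begin{proof}
The first two bounds follow from (F1) and~\eqref{eq:bern}. The third follows from $V\le\Db$ and
\begin{equation}\label{eq:deg}
\Lambda_{ii}^{-1}=1+\Gamma\bar yy_i+(\sqrt V/\Db)(H\one)_i .
\end{equation}
For the last claim we may set the diagonal of $H$ to zero, which changes $H$ by $o(1)$ in norm. Splitting closed walks at their first return to $i$ gives, for $m\ge1$,
\begin{equation}\label{eq:return}
(H^m)_{ii}=\sum_{j=0}^{m-2}\inner{H_i,(H^{(i)})^jH_i}\,(H^{m-2-j})_{ii}.
\end{equation}
Condition on $H^{(i)}$ with $\norm{H^{(i)}}\le C$, and let $T_\pm$ be the positive and negative parts of $(H^{(i)})^j$. The quantities $\norm{T_\pm^{1/2}H_i}$ have bounded second moments. They are convex, $O(V^{-1/2})$-Lipschitz functions of the edges at $i$. By (F2) and a union bound, w.h.p.\ for all $i$ and all $j\le2k$,
\[
\inner{H_i,(H^{(i)})^jH_i}=\sum_l\Var(H_{il})\big((H^{(i)})^j\big)_{ll}+o(1)=\sum_l\Var(H_{il})(H^j)_{ll}+o(1).
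\]
The second equality holds because $H^j-(H^{(i)})^j$ has bounded rank and norm, so its diagonal has bounded $\ell_1$ norm. Induction in~\eqref{eq:return} now gives $(H^m)_{ii}=b_m+o(1)$, where $b_0=1$, $b_1=0$ and $b_m=\sum_{j=0}^{m-2}b_jb_{m-2-j}$. This is the Catalan recursion, so $b_{2k}=\Cat_k$.
\end{proof}

The graph noise at node $i$ is $\xi_i=y_i(Hy)_i/\lambda$ if $k\ge1$. For $k=0$ we set $\xi_i=0$. Under \Cref{a2} we have $\E\xi_i^2=o(1)$, and w.h.p.\ $\norm\xi_\infty\le C\sqrt{\log n}/|\lambda|=O(1)$.

\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item[(a)] Under \Cref{a2}, for $0\le t=O(\log n)$,
\begin{equation}\label{eq:mgf}
\E e^{-t\xi_i}\le2\exp\big((1+o(1))t^2/(2\lambda^2)\big).
\end{equation}
If also $t\le\theta\kappa\rho$ for fixed $\theta,\kappa\in(0,1]$, then
\begin{equation}\label{eq:chernoff}
\E\exp\big(-\theta\tau(\kappa+\xi_i)_+^2/2\big)\le2e^{-(1-o(1))t\kappa/2}.
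\end{equation}
\item[(b)] Let $V=\omega(\log n)$, and let $z=z_n$ stay in a compact subset of $(0,\sqrt2)$. For all signs $\sigma,\sigma'$, w.h.p.\ at least $n^{1-z^2/2-o(1)}$ nodes $i\in S_\sigma$ satisfy $\sigma'(Hy)_i\ge z\sqrt{\log n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $k\ge1$, the summands of $\xi_i$ are independent and bounded by $1/(|\lambda|\sqrt V)=o(1/\log n)$. All but the diagonal one are centered, and their total variance is $(1+o(1))/\lambda^2$. The bound $e^x\le1+x+(1+o(1))x^2/2$ for $x=o(1)$ gives~\eqref{eq:mgf}. Next, $\theta\tau x_+^2/2\ge tx-t^2/(2\theta\tau)$ for all real $x$. Hence, for every $k\ge0$, the left side of~\eqref{eq:chernoff} is at most $2\exp(-t\kappa+(1+o(1))t^2/(2\theta\rho))$, as required.

(b) Fix $T\subset S_\sigma$ of size $\lfloor n/\log n\rfloor$. By~\eqref{eq:bern}, w.h.p.\ $\sum_{j\in T}H_{ij}y_j=o(\sqrt{\log n})$ for all $i$. The sums $\sigma'\sum_{j\notin T}H_{ij}y_j$, for $i\in T$, are independent and have variance $1+o(1)$. By (F3), each exceeds the required level $(z+o(1))\sqrt{\log n}$ with probability at least $n^{-z^2/2-o(1)}$. The number of successes has diverging mean, so it is w.h.p.\ at least half its mean.
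\end{proof}

Let $B=\Lambda H$. The next lemma uses the leave-one-out method, as in~\cite{AFWZ20}.

\begin{lemma}\label{lem:entry}
Under \Cref{a2}, w.h.p.\ the following hold for $x\in\{\one,y,\Lambda y\}$ and fixed $j\ge2$:
\[
\norm{Bx}_\infty=O(|\lambda|),\qquad\norm{B^jx}_\infty=o(|\lambda|^j),\qquad\norm{By-Hy}_\infty+\norm{B\Lambda y-Hy}_\infty=o(|\lambda|).
\]
\end{lemma}
\begin{proof}
Let $v$ be a random vector, and for each $i$ let $v^{(i)}$ be independent of $H_i$. We apply~\eqref{eq:bern} to $v^{(i)}$ and use $\norm{H_i}\le C$. This gives, w.h.p.,
\begin{equation}\label{eq:loo}
\norm{Hv}_\infty\le C\sqrt{\frac{\log n}n}\norm v+o(\sqrt{\log n})\Big(\norm v_\infty+\max_i\norm{v-v^{(i)}}\Big).
\end{equation}
Define $\Lambda^{(i)}$ by~\eqref{eq:deg} with $H^{(i)}$ in place of $H$, setting undefined entries to zero. For every $v$,
\[
\norm{(H-H^{(i)})v}\le|(Hv)_i|+C|v_i| .
\]
Taking $v=\one$ shows that, on the event of \Cref{lem:basic}, the diagonal of $\Lambda-\Lambda^{(i)}$ has Euclidean norm $o(1)$.

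Put $x_j=B^jx$ and $N_j=\max_{l\le j}\norm{x_l}_\infty$. Let $x_j^{(i)}$ be the same vector formed from $\Lambda^{(i)}$ and $H^{(i)}$. Since
\[
x_{j+1}-x_{j+1}^{(i)}=(\Lambda-\Lambda^{(i)})Hx_j+\Lambda^{(i)}(H-H^{(i)})x_j+\Lambda^{(i)}H^{(i)}(x_j-x_j^{(i)}),
\]
induction gives $\norm{x_j-x_j^{(i)}}\le CN_j$. Also $\norm{x_j}\le C\sqrt n$. So~\eqref{eq:loo} yields
\[
N_{j+1}\le C\sqrt{\log n}+o(\sqrt{\log n})N_j .
\]
As $N_0\le2$ and $|\lambda|\ge c\sqrt{\log n}$, the first two claims follow. Finally, \eqref{eq:loo} with $v=(\Lambda-I)y$ gives $\norm{H(\Lambda-I)y}_\infty=o(\sqrt{\log n})$. Together with $\norm{\Lambda-I}=o(1)$, this proves the third.
\end{proof}

\section{Separability thresholds}\label{thresholds}
We first prove two lemmas about Gaussian matrices and decompose the convolved data. We then take the three parts of \Cref{thm:thresholds} in order.

\subsection{Bounds for Gaussian matrices}
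Let $g$ be a standard Gaussian vector in $\R^n$. A standard Gaussian matrix has independent $N(0,1)$ entries. We use the following results.
\begin{enumerate}
\item[(F4)] If $F$ is $1$-Lipschitz, then $\Var F(g)\le1$ and $\Prob(F(g)\le\E F(g)-t)\le e^{-t^2/2}$.
\item[(F5)] For vectors $z_j$ and numbers $t_j$, we have $\Prob(|\inner{z_j,g}|\le t_j\ \forall j)\ge\prod_j\Prob(|\inner{z_j,g}|\le t_j)$ \cite{Sid67}.
\item[(F6)] If $G$ is an $n\times m$ standard Gaussian matrix and $T$ is a nonempty closed set of unit vectors, then $\E\min_{v\in T}\norm{G^\top v}\ge\sqrt{m-1}-\E\max_{v\in T}\inner{g,v}$ \cite{Gor88}.
\end{enumerate}

\begin{lemma}\label{lem:count}
Suppose that \Cref{a1} holds. Fix $J\subset[n]$, a level $T\ge0$, and an $n\times n$ matrix $M$ with nonzero rows and $\norm M\le C$. Let $G$ be an $n\times d$ standard Gaussian matrix, and let $\pi=\min_i\Phi(-(T+1)/\norm{M_i})$, where $\Phi$ is the standard normal distribution function. Then w.h.p., for every unit vector $w$,
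\[
\#\{i\in J:y_i(MGw)_i\le-T\}\ge|J|\pi/2-Cd\ell .
\]
\end{lemma}
\begin{proof}
Let $\phi(x)=\min(1,(-x-T)_+)$ and $F(g)=\big(\sum_{i\in J}\phi(y_i(Mg)_i)^2\big)^{1/2}$. The count is at least $F(Gw)^2$. The function $F$ is $\norm M$-Lipschitz and $\E F(g)^2\ge|J|\pi$, so $\E F(g)\ge\sqrt{|J|\pi}-C$.

The unit sphere of $\R^d$ has a $\sqrt{d/n}$-net of size at most $(3\sqrt{n/d})^d\le e^{d\ell}$. By (F4) and a union bound, w.h.p.\ $F(Gw)\ge\sqrt{|J|\pi}-C\sqrt{d\ell}$ on the net. Since $\norm G\le3\sqrt n$ w.h.p., passing from the net to the sphere costs at most $C\sqrt d$. The claim follows by squaring.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $d\to\infty$, and let $K=\{x\in\R^n:|\inner{z_j,x}|\le t_j\norm{z_j}\ \forall j\}$ be given by finitely many constraints, with $t_j\ge2$ and $\sum_je^{-t_j^2/2}=o(d)$. Then $\E\,\dist(g,K)=o(\sqrt d)$. Moreover, let $G'$ be an $n\times(d-1)$ standard Gaussian matrix. Then w.h.p., for every $z\in\R^n$ there is $w'$ with
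\[
\norm{w'}\le\delta,\qquad G'w'-z\in\delta K,\qquad\text{where }\delta=4\norm z/\sqrt{d-1}.
\]
\end{lemma}
\begin{proof}
By (F5), $\Prob(g\in K)\ge\prod_j(1-e^{-t_j^2/2})=e^{-o(d)}$. By (F4), $\Prob(g\in K)\le\exp(-(\E\,\dist(g,K))^2/2)$. These two bounds prove the first claim.

Put $m=d-1$ and $h_K(v)=\sup_{x\in K}\inner{x,v}$. Let $T$ be the closed set of unit vectors with $h_K(v)\le\sqrt m/4$. For $v\in T$ we have $\inner{g,v}\le\dist(g,K)+\sqrt m/4$. By (F6) and (F4), w.h.p.\ $\norm{G'^\top v}\ge\sqrt m/4$ for all $v\in T$. Hence
\[
h_K(v)+\norm{G'^\top v}\ge\sqrt m/4\qquad\text{for every unit vector }v .
\]
The left side is the support function of the closed convex set $K+\{G'w':\norm{w'}\le1\}$. This set therefore contains the centered ball of radius $\sqrt m/4$. Rescaling and using $K=-K$ completes the proof.
\end{proof}

\subsection{Decomposition of the convolved data}
Convolution preserves constant vectors, so a translation of the attributes is absorbed by the bias. We may thus assume $\mu+\nu=0$. Let $\zeta=\sqrt d\,X^\top y/n$. Orthogonal projections of a Gaussian matrix are independent. Hence, on a larger probability space,
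\[
\sqrt d\,X=y\zeta^\top+(I-uu^\top)G,\qquad\zeta\sim N\big(\tfrac{\sqrt d}2(\nu-\mu),\tfrac1nI\big),
\]
where $G$ is an $n\times d$ standard Gaussian matrix and $A,\zeta,G$ are independent. The variable $\norm\zeta^2$ has mean $s^2$ and variance at most $4s^2/n\le4s^4/d$. So w.h.p.\ $\norm\zeta=(1+o(1))s$.

Let $\Pi=I-u_0u_0^\top$ and $\bar u=\Pi u$. Define
\[
Q=\Lambda(\lambda uu^\top+H)\Pi=\lambda\Lambda u\bar u^\top+B\Pi,\qquad M=B^k .
\]
By~\eqref{eq:A}, $D^{-1}\At\,\Pi=(\sqrt V/\Db)Q$. Hence $(D^{-1}\At)^kx$ and $(\sqrt V/\Db)^kQ^kx$ differ by a multiple of $\one$. After a reparametrization of the bias, the scores $X^{(k)}w+b\one$ are therefore $(\sqrt V/\Db)^kd^{-1/2}$ times
\begin{equation}\label{eq:score}
f(w,b)=Q^k\big(\inner{\zeta,w}\,y+(I-uu^\top)Gw\big)+b\one .
\end{equation}
Let $\U$ be the span of $(B^\top)^ju$ and $(B^\top)^ju_0$ for $0\le j\le k$. It has dimension at most $2k+2$ and is determined by the graph. Write $|x|_\U$ for the norm of the orthogonal projection of $x$ onto $\U$.

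\begin{lemma}\label{lem:decomp}
Under \Cref{a2}, w.h.p.\ the following hold uniformly in $i$ and $x\in\R^n$.
\begin{enumerate}
\item[(a)] $\norm M\le C$ and $\norm{M_i}^2=\Cat_k+o(1)$.
\item[(b)] $y_i(Q^ky)_i=\lambda^k(1+\xi_i+o(1))$.
\item[(c)] $\norm{Q^kx-Mx}_\infty\le C|\lambda|^k|x|_\U/\sqrt n$.
\item[(d)] If $x\perp y$, then $Q^kx=Mx+\alpha Q^ky+z$ with $|\alpha|\le o(1)|x|_\U/\sqrt n$ and $\norm z\le C|x|_\U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. Part (a) follows from \Cref{lem:basic}, since $\norm{M-H^k}=o(1)$. That lemma also gives $\norm{Q/\lambda-uu^\top}=o(1)$. Consequently, for fixed $j\ge0$,
\[
\norm{Q^j}\le C|\lambda|^j,\qquad\omega_j:=\inner{\bar u,Q^ju}=(1+o(1))\lambda^j,\qquad\inner{u_0,Q^ju}=o(|\lambda|^j).
\]
Put $E=Q-B=\lambda\Lambda u\bar u^\top-Bu_0u_0^\top$. Then
\begin{equation}\label{eq:telescope}
Q^k=M+\sum_{j=0}^{k-1}B^jEQ^{k-1-j}.
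\end{equation}
Applying this to $y$ gives
\[
\frac{Q^ky}{\lambda^k}=\frac{B^ky}{\lambda^k}+\sum_{j=0}^{k-1}\Big((1+o(1))\frac{B^j\Lambda y}{\lambda^j}+o(1)\frac{B^{j+1}\one}{\lambda^{j+1}}\Big).
\]
By \Cref{lem:entry}, this is $y+Hy/\lambda+o(1)$ in each coordinate, which proves (b).

By the same lemma, each row of $B^jE$ has norm at most
\[
(|\lambda|\norm{B^j\Lambda y}_\infty+\norm{B^{j+1}\one}_\infty)/\sqrt n\le C|\lambda|^{j+1}/\sqrt n .
\]
By~\eqref{eq:telescope}, each row of $Q^k-M$ then has norm at most $C|\lambda|^k/\sqrt n$. If $x\perp\U$, then $EB^jx=0$ for $j<k$, so $Q^kx=Mx$. These two facts prove (c).

For (d), we show by induction that $Q^jx=B^jx+c_jQ^ju+z_j$ with $|c_j|\le o(1)|x|_\U$ and $\norm{z_j}\le C|x|_\U$. Start from $c_0=0$ and $z_0=0$. Let $\theta_j=\inner{\bar u,B^jx+z_j}/\omega_j$. Then $|\theta_j|\le C|x|_\U/|\lambda|^j$. For $j=0$ we have the better bound $|\theta_0|\le o(1)|x|_\U$, because $\inner{\bar u,x}=-\bar y\inner{u_0,x}$. The vector $B^jx+z_j-\theta_jQ^ju$ is orthogonal to $\bar u$, so $Q$ acts on it as $B\Pi$. We can therefore take
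\[
c_{j+1}=c_j+\theta_j,\qquad z_{j+1}=B\Pi(z_j-\theta_jQ^ju)-\inner{u_0,B^jx}Bu_0 .
\]
Both obey the required bounds. Finally, set $\alpha=c_k/\sqrt n$.
\end{proof}

We record two consequences. First, $G$ is independent of $\U$, so w.h.p.\ $|Gw|_\U\le C\sqrt d$ for all unit $w$. Apply (d) to $x=(I-uu^\top)Gw$, noting that $\norm{Mx-MGw}\le C\sqrt d$ and $\sqrt{d/n}\le s$. We find that w.h.p., uniformly over unit $w$ and all $b$,
\begin{equation}\label{eq:all}
y_if_i(w,b)=y_ib+a(1+\xi_i+o(1))+y_i(MGw)_i+z_i,\qquad|a|\le(1+o(1))a_*,\quad\norm z^2\le Cd,
\end{equation}
where $a$ and $z$ depend on $w$.

Second, let $w_0=\mathrm{sign}(\lambda^k)\zeta/\norm\zeta$. By (b) and (c), w.h.p.\ every $w\in w_0+w_0^\perp$ satisfies
\begin{equation}\label{eq:aligned}
y_if_i(w,0)=a_*(1+\xi_i+o(1))+y_i(MGw)_i+O\Big(a_*\frac{|Gw|_\U}{s\sqrt n}\Big).
\end{equation}

\subsection{Proof of part 1 of Theorem 1}
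The next lemma has a parameter $\kappa$. \Cref{thm:thresholds} needs only $\kappa=1$, and the other values are used for \Cref{thm:loss}.

\begin{lemma}\label{lem:lower}
Suppose that \Cref{a1,a2} hold. Fix $\kappa\in(0,1]$ and $\eta>0$, and let $\kappa^2\rho\le(2-\eps)\ell$. Then w.h.p., for every unit $w$ and every $b$, at least $cn\,e^{-(1+\eta)\kappa^2\rho/2}$ nodes $i\in S$ satisfy
\[
y_if_i(w,b)\le(1-\kappa)(1+o(1))a_* .
\]
\end{lemma}
\begin{proof}
We may decrease $\eta$ so that $(1+\eta)(2-\eps)<2$. Fix $\delta\in(0,1/2)$ with $(1+3\delta)^3\le1+\eta$. By passing to subsequences, assume that $\rho/\tau\to1-\chi$ for some $\chi\in[0,1]$. The constant $c$ will not depend on $\chi$. If $k\ge1$, then $\rho/\lambda^2\to\chi$, and if $k=0$, then $\chi=0$.

Given $(w,b)$, choose a class $\sigma$ with $\sigma b\le0$. By~\eqref{eq:all}, for $i\in S_\sigma$,
\begin{equation}\label{eq:split}
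y_if_i(w,b)\le(1-\kappa)a+a(\kappa+\xi_i+o(1))+y_i(MGw)_i+z_i .
\end{equation}
We claim that there are a set $J\subset S_\sigma$ and a number $t\ge0$, depending only on the graph, on $\sigma$ and on the sign of $a$, such that w.h.p.
\begin{equation}\label{eq:J}
a(\kappa+\xi_i+o(1))\le t\sqrt{\Cat_k}\ \text{ for }i\in J,\qquad
\frac{|J|}ne^{-t^2/2}\ge\frac\beta2e^{-(1+3\delta)^2\kappa^2\rho/2}.
\end{equation}

Suppose first that $a<0$ or $\chi=0$. Take $J=\{i\in S_\sigma:|\xi_i|\le\delta\kappa\}$ and $t=(1+3\delta)\kappa\sqrt\rho$. Since $\E\xi_i^2=o(1)$, Markov's inequality gives $|J|\ge\beta n/2$ w.h.p. If $a<0$, the first inequality in~\eqref{eq:J} has a negative left side. If $\chi=0$, it follows from $a_*^2=(1+o(1))\rho\,\Cat_k$.

Suppose next that $a\ge0$ and $\chi>0$. Then $\rho$ and $\lambda^2$ are both of order $\log n$. Take
\[
J=\{i\in S_\sigma:\xi_i\le-(1+\delta)\chi\kappa\},\qquad t=(1+\delta)\kappa\rho/\sqrt\tau .
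\]
On $J$ we have $\kappa+\xi_i+o(1)\le\kappa\rho/\tau$ for large $n$, which gives the first inequality. \Cref{lem:tails}(b) applies at the level $(1+\delta)\chi\kappa|\lambda|$, because its square is at most $(1+\eta)(2-\eps)\log n$ for large $n$. Hence
\[
|J|\ge n\exp\big(-((1+\delta)^2\chi+o(1))\kappa^2\rho/2\big),\qquad t^2=\big((1+\delta)^2(1-\chi)+o(1)\big)\kappa^2\rho .
\]
These give the second inequality and prove the claim.

Condition on the graph, and apply \Cref{lem:count} to each of the four pairs $(J,t)$ with $T=t\sqrt{\Cat_k}+1$. By \Cref{lem:decomp}(a),
\[
\pi\ge\Phi(-(1+o(1))(t+2))\ge ce^{-(1+\delta)t^2/2}.
\]
Raising the second inequality in~\eqref{eq:J} to the power $1+\delta$ gives
\[
|J|\pi\ge cn\,e^{-(1+\eta)\kappa^2\rho/2}\ge cd\,e^{c\ell}=\omega(d\ell).
\]
Thus, for every unit $w$, at least $|J|\pi/3$ nodes of $J$ have $y_i(MGw)_i\le-T$. At most $Cd$ nodes have $z_i>1$. For each of the remaining ones, \eqref{eq:split} gives $y_if_i(w,b)\le(1-\kappa)a$.
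\end{proof}

\begin{proof}[Proof of \Cref{thm:thresholds} part 1]
\Cref{lem:lower} with $\kappa=1$ bounds the number of mistakes of every classifier with $w\ne0$. A classifier with $w=0$ misclassifies a whole class. This proves the lower bound on $\Err_k$, and hence non-separability. Each misclassified node has loss at least $\log2$, which gives the bound on $\OPT_k$.

For the matching upper bound, use $(w_0,0)$. The vector $g=Gw_0$ is standard Gaussian and independent of the graph, so w.h.p.\ $|g|_\U=o(\sqrt d)=o(s\sqrt n)$. Fix $\kappa\in(0,1)$. By~\eqref{eq:aligned}, w.h.p.\ every misclassified node satisfies $y_i(Mg)_i\le-a_*(\kappa+\xi_i)$. Given a graph that satisfies \Cref{lem:decomp}(a), this event has probability at most $\exp(-\kappa\tau(\kappa+\xi_i)_+^2/2)$. By~\eqref{eq:chernoff} with $\theta=\kappa$ and $t=\kappa^2\rho$, the mean of that bound is at most $2e^{-(1-o(1))\kappa^3\rho/2}$. If $\rho\to\infty$, Markov's inequality gives $\Err_k\le e^{-\kappa^4\rho/2}$ w.h.p. Now let $\kappa\uparrow1$.
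\end{proof}

\subsection{Approximate inversion of the convolution}
When $\lambda^2$ is of order $\log n$, the quantity $1+\xi_i$ can be negative for polynomially many nodes. The following lemma allows us to correct them.

\begin{lemma}\label{lem:invert}
If $V=\omega(\log n)$, then w.h.p.\ for every $r\in\R^n$ there is $h\in\R^n$ with
\[
\norm h\le n^{o(1)}\norm r,\qquad\norm{Mh-r}_\infty\le n^{-1/2+o(1)}\norm r .
\]
\end{lemma}
\begin{proof}
For $k=0$ take $h=r$, so let $k\ge1$. Call a vector $m$-sparse if it has at most $m$ nonzero entries, and let $\Delta_m(v)$ be the distance from $v$ to the set of $m$-sparse vectors. Put $m_0=\lfloor n/\log^2n\rfloor$ and $F=\sqrt{V/\log n}$, so that $F\to\infty$.

\emph{Step 1: one sparse vector.}
Fix $1\le m\le m_0$, put $m'=\lfloor m/F\rfloor$, and fix an $m$-sparse $v$ with $\Delta_{m'}(v)>0$. Let $N=\min(m'+1,n/V)$ and $x=\sqrt N\,v/\Delta_{m'}(v)$. Then
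\begin{equation}\label{eq:spread}
\sum_j\min(x_j^2,1)\ge N .
\end{equation}
Indeed, either $m'+1$ entries have modulus at least $1$, or the entries of modulus less than $1$ have squared norm at least $\Delta_{m'}(x)^2=N$.

For $i$ outside the support of $v$, the variables $Y_i=\sqrt V(Hx)_i$ are independent. Put $v_{ij}=p_{ij}(1-p_{ij})$. The characteristic function of $a_{ij}$ at $t$ has modulus at most $e^{-v_{ij}(1-\cos t)}$. Let $Z\sim N(0,1)$ be independent of the graph. Then
\[
\E e^{-Y_i^2/2}=\E e^{\sqrt{-1}\,ZY_i}\le\E e^{-\Psi_i},\qquad\Psi_i=\sum_jv_{ij}\min\big(1-\cos(Zx_j),\,x_j^2,\,1\big).
\]
Let $b_i=\sum_jv_{ij}\min(x_j^2,1)$. We have $0\le\Psi_i\le b_i$ and $\E\Psi_i\ge cb_i$. To see the latter, restrict to $1\le|Z|\le2$ when $|x_j|\le1$, and use $\E\cos(Zx_j)=e^{-x_j^2/2}$ when $|x_j|>1$. Convexity of the exponential now gives
\[
\E e^{-\Psi_i}\le1-c(1-e^{-b_i})\le e^{-c'\min(b_i,1)}.
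\]
The number $b_i$ depends only on the class of $i$. By~\eqref{eq:spread}, its two values sum to at least $2VN/n$. Hence at least $n/4$ indices outside the support have $\min(b_i,1)\ge VN/n$. It follows that $\E e^{-V\norm{Hx}^2/2}\le e^{-cVN}$. By Markov's inequality,
\[
\Prob\big(\norm{Hv}\le\sqrt c\,\Delta_{m'}(v)\big)=\Prob\big(\norm{Hx}^2\le cN\big)\le e^{-cVN/2}.
\]
Here $VN\ge\min(Vm/F,n)\ge\min(F,\log n)\,m\log n$.

\emph{Step 2: all sparse vectors.}
The $m$-sparse vectors in the unit ball have a $1/n$-net of at most $(3n^2)^m$ such vectors. By Step 1, a union bound over these nets and over $m\le m_0$ succeeds. Since $\norm H\le C$ and $\Delta_{m'}$ is $1$-Lipschitz, w.h.p.\ every $m$-sparse $v$ in the unit ball satisfies $\Delta_{\lfloor m/F\rfloor}(v)\le C(\norm{Hv}+1/n)$. Applying this to a best $m$-sparse approximation of an arbitrary unit vector $v$ gives
\[
\Delta_{\lfloor m/F\rfloor}(v)\le C\big(\norm{Hv}+1/n+\Delta_m(v)\big),\qquad1\le m\le m_0 .
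\]
Starting from $m_0$, the map $m\mapsto\lfloor m/F\rfloor$ reaches $0$ in at most $1+\log n/\log F=o(\log n)$ steps. So every $m_0$-sparse unit vector satisfies $1=\Delta_0(v)\le n^{o(1)}(\norm{Hv}+1/n)$. Therefore $\norm{Hv}\ge n^{-o(1)}$.

\emph{Step 3: powers and duality.}
The matrix $W=\Lambda^{1/2}H\Lambda^{1/2}$ is symmetric, and $M^\top=\Lambda^{-1/2}W^k\Lambda^{1/2}$. For unit $x$, Jensen's inequality gives $\norm{W^kx}\ge\norm{Wx}^k$. Diagonal matrices preserve sparsity, and $\norm{\Lambda-I}=o(1)$. So Step 2 yields $\norm{M^\top v}\ge n^{-o(1)}\norm v$ for all $m_0$-sparse $v$. Since $\Delta_{m_0}(v)\le\norm v_1/\sqrt{m_0}$, every $v\in\R^n$ satisfies
\[
n^{-o(1)}\norm v\le\norm{M^\top v}+C\norm v_1/\sqrt{m_0}.
\]
The right side is the support function of the compact convex set $\{Mh+z:\norm h\le1,\ \norm z_\infty\le C/\sqrt{m_0}\}$. This set thus contains a centered ball of radius $n^{-o(1)}$, and rescaling proves the lemma.
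\end{proof}

\subsection{Proof of part 2 of Theorem 1}
Part 2 is the case $\kappa=1$ of the following lemma.

\begin{lemma}\label{lem:upper}
Suppose that \Cref{a1,a2} hold. Fix $\kappa\in(0,1]$, and let $\kappa^2\rho\ge(2+\eps)\ell$. Then w.h.p.\ there is $w$ with $y_if_i(w,0)>(1-\kappa)a_*$ for all $i\in[n]$. If $\lambda^2=\omega(\log n)$ or $s\le n^{o(1)}$, we can take $\norm w=1+o(1)$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1/2)$ with $(1-\eta)^2(2+\eps)\ge2+\eps/2$. Define
\[
m_i=\max(\kappa+\xi_i,\eta\kappa),\qquad r_i=y_i(m_i-\kappa-\xi_i).
\]

\emph{Step 1: the graph noise.}
We claim that w.h.p.\ there is a vector $h$, depending only on the graph, with
\begin{equation}\label{eq:h}
|\lambda|^k\norm h\le\sqrt d\,n^{-c},\qquad\norm{Mh-r}_\infty=o(1).
\end{equation}
If $k=0$, or if $\lambda^2\ge C_0\log n$ for a large enough constant $C_0$, then w.h.p.\ $r=0$ and we take $h=0$. Otherwise we use~\eqref{eq:mgf} with $t=(1-\eta)\kappa\lambda^2$. The expected number of nonzero entries of $r$ is at most
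\[
2d\exp\big(\ell-(1-o(1))(1-\eta)^2\kappa^2\lambda^2/2\big)\le de^{-c\lambda^2}\le dn^{-c'},
\]
because $\ell\le\kappa^2\rho/(2+\eps)\le\kappa^2\lambda^2/(2+\eps)$. As $\norm r_\infty=O(1)$ w.h.p., Markov's inequality gives $\norm r\le\sqrt d\,n^{-c}$ w.h.p. In this case $|\lambda|^k=n^{o(1)}$, so \Cref{lem:invert} proves~\eqref{eq:h}.

\emph{Step 2: a polyhedron of harmless noise.}
Let $(v_j)$ be an orthonormal basis of $\U$, and define
\[
K=\Big\{x:\ |(Mx)_i|\le\min\big((1-\eta/2)a_*m_i,\ \log n\big)\ \forall i,\quad|\inner{v_j,x}|\le d^{1/4}\ \forall j\Big\}.
\]
We check the hypotheses of \Cref{lem:repair}. All normalized widths $t_j$ diverge, because $\tau\ge\rho\to\infty$ and $m_i\ge\eta\kappa$. By \Cref{lem:decomp}(a),
\[
\sum_je^{-t_j^2/2}\le o(1)+\sum_i\exp\big(-(1-\eta)^2\tau(\kappa+\xi_i)_+^2/2\big).
\]
Apply~\eqref{eq:chernoff} with $\theta=(1-\eta)^2$ and $t=(2+\eps/2)\ell/\kappa$. The last sum has mean at most $2ne^{-(1+\eps/4-o(1))\ell}=o(d)$. So the hypotheses hold w.h.p.

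\emph{Step 3: the classifier.}
Condition on the graph and on $\zeta$. The vector $Gw_0$ is standard Gaussian. By \Cref{lem:repair}, w.h.p.\ there is $h'$ with $Gw_0-h'\in K$ and $\norm{h'}=o(\sqrt d)$. Now apply the second part of that lemma to the restriction of $G$ to $w_0^\perp$, with $z=a_*h-h'$. We obtain $w'\perp w_0$ such that $w=w_0+w'$ satisfies
\[
Gw\in a_*h+(1+\delta_1+\delta_2)K,\qquad\norm{w'}\le\delta_1+\delta_2,
\]
where
\[
\delta_1=\frac{4\norm{h'}}{\sqrt{d-1}}=o(1),\qquad\delta_2=\frac{4a_*\norm h}{\sqrt{d-1}}=O(sn^{-c}).
\]
Since $s\sqrt n\ge\sqrt d$, we have
\[
|Gw|_\U\le a_*\norm h+C(1+\delta_1+\delta_2)d^{1/4}=o(s\sqrt n).
\]
Next, \eqref{eq:h} and the definition of $K$ give
\[
y_i(MGw)_i\ge a_*(m_i-\kappa-\xi_i-o(1))-(1+\delta_1)(1-\eta/2)a_*m_i-\delta_2\log n .
\]
The last term is $o(s)=o(a_*)$. Substituting in~\eqref{eq:aligned}, we conclude that for all $i$,
\[
y_if_i(w,0)\ge a_*\big(1-\kappa+\eta m_i/3-o(1)\big)>(1-\kappa)a_* .
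\]
Finally, $\delta_2=0$ if $\lambda^2=\omega(\log n)$, and $\delta_2=o(1)$ if $s\le n^{o(1)}$. In both cases $\norm w=1+o(1)$.
\end{proof}

\subsection{Proof of part 3 of Theorem 1}
\begin{proof}[Proof of \Cref{thm:thresholds} part 3]
By passing to subsequences and using parts 1 and 2, we may assume that $\lambda^2=o(\log n)$. Then $\rho_1\le\lambda^2=o(\ell)$, so we must prove non-separability.

Formula~\eqref{eq:score} remains valid. Let $w$ be a unit vector, and put $\alpha=\inner{\zeta,w}$ and $x=(I-uu^\top)Gw$. The average entry $\bar x$ of $x$ and the number $\inner{u,Gw}/\sqrt n$ are w.h.p.\ $O(\sqrt{d/n})=O(n^{-\eps/2})$, uniformly in $w$. With $\theta=\alpha\bar y+\bar x$, we have
\[
\Lambda^{-1}(f(w,b)-b\one)=\lambda(\alpha-\theta\bar y)y+\alpha Hy+HGw-\frac{\inner{u,Gw}}{\sqrt n}Hy-\theta H\one .
\]
By \Cref{lem:basic} and $|\bar y|\le n^{-1/3}$, it follows that
\[
y_i(f_i(w,b)-b)/\Lambda_{ii}=\alpha\big(\lambda+y_i(Hy)_i+o(1)\big)+y_i(HGw)_i+o(1).
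\]
Choose $\sigma$ with $\sigma b\le0$. \Cref{lem:tails}(b) with $z=\sqrt\eps$ gives a set $J\subset S_\sigma$ of size at least $n^{1-\eps/2-o(1)}=\omega(d\ell)$ on which the first term is nonpositive. This set depends only on the graph, on $\sigma$ and on the sign of $\alpha$. By \Cref{lem:count} with $M=H$ and $T=1$, w.h.p.\ for every unit $w$ some $i\in J$ has $y_i(HGw)_i\le-1$. That node is misclassified.
\end{proof}

\section{Rate of decay of the loss}\label{loss}
\begin{proof}[Proof of \Cref{thm:loss}]
The maximum margin is
\[
\gamma_k=\max_{\norm w\le1,\ b\in\R}\ \min_{i\in S}\ y_i(\inner{X^{(k)}_i,w}+b)\ \ge0 .
\]
A maximizer scaled by $R$ has loss at most $\log(1+e^{-R\gamma_k})\le e^{-R\gamma_k}$. Conversely, every pair with $\norm w\le R$ has loss at least $\log(1+e^{-R\gamma_k})\ge e^{-R\gamma_k}/2$ at some node of $S$. This proves the two bounds on $\OPT_k(R)$.

By~\eqref{eq:score} and the identity $|\lambda|\sqrt V=|\Gamma|\Db$,
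\[
\gamma_k=|\Gamma|^k\frac s{\sqrt d}\,\hat\gamma,\qquad\hat\gamma=\frac1{a_*}\max_{\norm w\le1,\ b\in\R}\ \min_{i\in S}\ y_if_i(w,b).
\]
If $\hat\gamma>0$, the maximum is attained at a unit vector. By passing to subsequences, assume that $\min(1,\sqrt{2\ell/\rho})\to\kappa_0$. It remains to show that $\hat\gamma\to1-\kappa_0$ in probability.

For every $\kappa\in(\kappa_0,1]$, \Cref{lem:upper} gives $\hat\gamma\ge1-\kappa-o(1)$. If $\kappa_0=1$, the bound $\hat\gamma\ge0$ suffices. For every $\kappa\in(0,\kappa_0)$, \Cref{lem:lower} gives $\hat\gamma\le1-\kappa+o(1)$.

If $\kappa_0=0$, we need the upper bound $\hat\gamma\le1+o(1)$. Fix $\delta>0$, and apply \Cref{lem:count} with $T=1$ to the sets $\{i\in S_\pm:|\xi_i|\le\delta\}$, which w.h.p.\ have size at least $\beta n/2$. For every unit $w$ and every $b$, it yields a node of one of these sets with $y_ib\le0$, $y_i(MGw)_i\le-1$ and $z_i\le1$. Then~\eqref{eq:all} gives $\hat\gamma\le1+\delta+o(1)$, and $\delta$ is arbitrary.
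\end{proof}

\section{Conclusion and Future Work}
After $k$ graph convolutions, a CSBM sample becomes linearly separable at $\rho_k=2\log(n/d)$. The threshold reflects two ways in which a classifier adapts to the sample: it follows the empirical class means, and it uses its remaining directions to repair individual mistakes. Neither carries over to a fresh graph, so separability near the threshold should not be read as a guarantee of generalization.

Three questions remain open.
\begin{enumerate}
\item Our proofs need $V=\omega(\log n)$. At degrees of order $\log n$, we expect a Poisson large deviation rate to replace $\rho_k/2$.
\item We removed the condition $\lambda^2=\Omega(\log n)$ only for $k=1$ and $d\le n^{1-\eps}$. We expect that it is unnecessary in general.
\item The depth $k$ is fixed here, whereas the sufficient conditions of~\cite{WBF24,CLQH26} allow it to grow. We do not know the sharp threshold for growing depth or for nonlinear networks.
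\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AFW22} E.~Abbe, J.~Fan, and K.~Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Annals of Statistics}, 50(4), 2022.
\bibitem{AFWZ20} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48(3), 2020.
\bibitem{BvH16} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44(4), 2016.
\bibitem{B26} A.~Baranwal. The value of depth in message passing on sparse graphs: A Kesten--Stigum dichotomy. arXiv:2607.16676, 2026.
\bibitem{BFJ21} A.~Baranwal, K.~Fountoulakis, and A.~Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. In \emph{ICML}, 2021. Statements are quoted from arXiv:2102.06966.
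\bibitem{BFJ23} A.~Baranwal, K.~Fountoulakis, and A.~Jagannath. Effects of graph convolutions in multi-layer networks. In \emph{ICLR}, 2023.
\bibitem{BR17} A.~Basak and M.~Rudelson. Invertibility of sparse non-Hermitian matrices. \emph{Advances in Mathematics}, 310, 2017.
\bibitem{CS20} E.~J. Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics}, 48(1), 2020.
\bibitem{CLQH26} Q.~Chen, W.~Li, M.~Qin, and J.~Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572, 2026.
\bibitem{Cover65} T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, 14(3), 1965.
\bibitem{DSMM18} Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel. Contextual stochastic block models. In \emph{NeurIPS}, 2018.
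\bibitem{DZ24} O.~Duranthon and L.~Zdeborov\'a. Asymptotic generalization error of a single-layer graph convolutional network. arXiv:2402.03818, 2024.
\bibitem{DZ25} O.~Duranthon and L.~Zdeborov\'a. Statistical physics analysis of graph neural networks: Approaching optimality in the contextual stochastic block model. arXiv:2503.01361, 2025.
\bibitem{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317. Springer, 1988.
\bibitem{GT22} F.~G\"otze and A.~Tikhomirov. On the largest and the smallest singular value of sparse rectangular random matrices. arXiv:2207.03155, 2022.
\bibitem{KW17} T.~N. Kipf and M.~Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
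\bibitem{LC20} X.~Li and Y.~Cheng. Understanding the message passing in graph neural networks via power iteration clustering. arXiv:2006.00144, 2020.
\bibitem{Roth17} T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM Journal on Computing}, 46(1), 2017.
\bibitem{Sid67} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62, 1967.
\bibitem{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81, 1995.
\bibitem{WW24} H.-X. Wang and Z.~Wang. Optimal exact recovery in semi-supervised learning: A study of spectral methods and graph convolutional networks. arXiv:2412.13754, 2024.
\bibitem{WBF24} R.~Wang, A.~Baranwal, and K.~Fountoulakis. Analysis of corrected graph convolutions. In \emph{NeurIPS}, 2024. arXiv:2405.13987.
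\bibitem{Wei17} F.~Wei. Investigate invertibility of sparse symmetric matrix. arXiv:1712.04341, 2017.
\end{thebibliography}

\end{document}
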